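\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Lower Bounds for Decentralized Reset Mechanisms in the Power Mismatch Estimator of a BESS Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent economic dispatch schemes for battery energy storage system (BESS) networks estimate the average power mismatch with a proportional integral (PI) controller whose integrators are reset centrally. This article bounds what decentralizing that reset can achieve. We consider deterministic estimators on undirected connected graphs that are exact for every eventually constant load. Each agent must clear its integrator when its error crosses zero. It may know the whole past of the network, but sees current data only within $R$ hops. Firstly, if resets are all-or-nothing and $R$ is below the diameter, the estimator equals the proportional one for generic loads. Then, partial resets are allowed, with a stable total gain and an integral gain below the proportional gain. On a line of $n$ agents, halving the slowest disturbance takes at least $n^2/(45R)$ steps. For fixed gains and $R=o(\sqrt n)$, the worst-case convergence rate on the line is $1+o(1)$ times the proportional rate. Next, on graphs without cycles of length three or four, other than paths, cycles and stars, every exact one-hop controller whose output has the sign of its error is proportional. Finally, integrators placed on the links give an exact one-hop estimator that matches the centralized reset on the slowest disturbance.
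\end{abstract}

\section{Introduction}
\subsection{Background}
An isolated network of battery energy storage systems (BESSs) has to cover its own load. In distributed economic dispatch (ED), each agent therefore estimates the average power mismatch and uses the estimate to correct its marginal cost \cite{chenli}. The estimates must add up to the true total mismatch. An error in this sum becomes a permanent gap between supply and demand.

Zhang, Liu, Chen, Qi and Chen \cite{source} speed up the estimator with a proportional integral (PI) controller whose integral term is reset at zero crossings of the error. To protect the sum, they reset all integrators together. This requires global coordination at every step, which their conclusion lists as an unresolved issue. We ask how much of the speed-up can survive without it.

\subsection{Literature Review and Motivation}
Three lines of work bear on this question.

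\textit{1). On reset consensus}. The reset integrator is due to Clegg \cite{clegg}, and was applied to consensus in \cite{meng}. ED schemes for isolated networks were built on it in continuous time \cite{zhangc} and in discrete time \cite{zhangd}. The closest result to ours is \cite[Remark 3 and Case 1]{zhangc}, which observes that the balance is lost if each agent simply resets at its own crossings. That observation concerns one rule. It leaves open whether partial resets, compensation by neighbors or additional messages can restore the balance and keep the speed.

\textit{2). On the speed of averaging}. On a line of $n$ agents, order $n^2$ steps are necessary when each agent stores one number and updates it smoothly \cite{ot}. Memory removes this barrier \cite{mgs}, and order $n$ steps then suffice \cite{olshevsky}. A reset controller has memory and is discontinuous, so \cite{ot} does not apply to it.

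\textit{3). On locality and conservation}. In lattice dynamics, a locally updated conserved quantity is carried by a local flux \cite{hattori}. Our Lemma~\ref{lcut} is in this spirit. Cuts are also used in \cite{bumpless}, to bound the error of a finite-radius transfer between two realizations of a controller. For stability we use the passivity viewpoint on resets \cite{carrasco} and on link controllers \cite{arcak}.

We know of no earlier lower bound that covers all decentralized reset rules for this estimator. The obstruction found here is that a distant load change can force distant integrators to be cleared at any step. An agent can safely keep only as much of its integral as nearby agents are able to offset.

\subsection{State of Contribution}
All estimators below are deterministic, run on an undirected connected graph, and must be exact for every eventually constant load. Their radius $R$ is the number of hops that current data can travel in one step.
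\begin{enumerate}
\item With all-or-nothing resets and $R$ below the diameter, every integrator is cleared at every step for generic loads (Theorem~\ref{tfull}). The threshold on $R$ is sharp.
\item With partial resets and gains as in Assumption~\ref{again}, the estimate stays within an explicit distance of the proportional estimate, on every graph and for every load sequence (Theorem~\ref{tshadow}). Under a smallness condition and an eigenvalue separation, the convergence rate is also determined to leading order (Theorem~\ref{trate}). On a line, order $n^2$ neighbor exchanges are needed for every $R$.
\item For $R=1$ the PI structure is irrelevant. On graphs without cycles of length three or four, other than paths, cycles and stars, a control with the sign of the error must be proportional (Theorem~\ref{trigid}).
\item Moving the integrators to the links avoids these obstructions (Propositions~\ref{pedge} and~\ref{pfast}).
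\end{enumerate}

\subsection{The Organization of This Article}
Section~\ref{II} sets up the estimation problem. Section~\ref{III} proves the lower bounds. Section~\ref{IV} evaluates them on a line and shows by examples which hypotheses matter. Section~\ref{V} concludes.

\section{Preliminaries}\label{II}
\subsection{The Average Power Mismatch Estimator}
Let $\Delta P_i^k$ be the load plus the line loss minus the output at bus $i$ and step $k$. Since loads are external, we treat $\Delta P^0,\Delta P^1,\ldots\in\mathbb R^n$ as an arbitrary input. Put $d^0=\Delta P^0$ and $d^{k+1}=\Delta P^{k+1}-\Delta P^k$. In the isolated mode, the estimators of \cite{source,chenli} have the form
\begin{equation}\label{est}
y^0=d^0,\quad y^{k+1}=y^k-u^k+d^{k+1},\quad \xi^k=Ly^k .
\end{equation}
Here $y^k$ is the vector of estimates, written $\Delta\hat P_a^k$ in \cite{source}, $u^k$ is the control, $L$ is the Laplacian, and $\xi^k$ is the error.

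\subsection{Control Objectives}
\begin{definition}\label{dobj}
An estimator \eqref{est}
\begin{itemize}
\item is \emph{exact} if $y^k-\frac1n\one\one^T\Delta P^k\to0$ for every eventually constant input;
\item is \emph{aligned} if $\sgn u_i^k=\sgn\xi_i^k$ for all $i$, $k$ and all inputs, where $\sgn0=0$;
\item has \emph{radius} $R\ge1$ if $u_i^k$ is a function of $k$, of the vectors $\Delta P^0,\ldots,\Delta P^{k-1}$, and of the entries $\Delta P_j^k$ at agents $j$ within $R$ hops of $i$.
\end{itemize}
\end{definition}
These functions may be discontinuous and may depend on the graph. Hence any deterministic protocol that makes $R$ neighbor exchanges between measuring $\Delta P^k$ and computing $u^k$ has radius $R$, whatever it stores or transmits.

Once the inputs before step $k$ are fixed, $y^k-\Delta P^k$ is fixed. We can then regard $y^k$ as a free variable in $\mathbb R^n$, and $u_i^k$ as a function of its entries within $R$ hops of $i$.

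\subsection{Graph Theory}
The following assumption holds throughout.
\begin{assumption}
The communication graph $\mathcal G$ on $\mathcal V=\{1,\ldots,n\}$, $n\ge2$, is fixed, unweighted, undirected and connected.
\end{assumption}
The eigenvalues of $L$ are $0=\eta_1<\eta_2\le\cdots\le\eta_n$, and $\eta_n\ge2$. We fix a unit eigenvector $\varphi$ for $\eta_2$ and call the constant input $\Delta P^k\equiv\varphi$ the \emph{slowest disturbance}. The \emph{halving time} $T$ is the first $k$ with $\|y^k\|\le\frac12$ under this input.

Write $\|x\|_L^2=x^TLx$, let $B_i$ be the set of agents within $R$ hops of $i$, and define
$$\omega_i(x)=\max_{j\in B_i}|x_i-x_j|,\qquad \beta=R\max_i|B_i|\ge2 .$$
\begin{property}\label{pg}
Let $x\in\mathbb R^n$.
\begin{enumerate}
\item For each $S\subsetneq\mathcal V$ there is a vector $x'$ that equals $x$ outside $S$ and has $(Lx')_i=0$ for $i\in S$.
\item $\sum_i\omega_i(x)^2\le\beta\|x\|_L^2$.
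\end{enumerate}
\end{property}
\begin{proof}
Part 1) holds because proper principal submatrices of $L$ are positive definite. For 2), join $i$ to a maximizing $j$ by a shortest path. By Cauchy--Schwarz, $\omega_i(x)^2$ is at most $R$ times the sum of $(x_a-x_b)^2$ over its edges. An edge $\{a,b\}$ is used only by agents $i\in B_a$.
\end{proof}

\section{Lower Bounds for Decentralized PI+Reset Estimators}\label{III}
Subsection~\ref{sA} defines the reset rules, and Subsection~\ref{sB} derives the constraints that balance imposes on them. Subsection~\ref{sC} turns these constraints into speed limits. Subsection~\ref{sD} treats general one-hop controllers.

\subsection{A Class of Estimators with Reset Mechanisms}\label{sA}
\begin{definition}\label{dreset}
A \emph{reset estimator} with gains $z_1,z_2>0$ uses
\begin{equation}\label{pir}
u^k=z_1\xi^k+z_2\nu^k,\quad \nu^k=\xi^k+w^k,\quad w_i^k=\theta_i^k\nu_i^{k-1},
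\end{equation}
where $w^0=0$, $\theta_i^k\in[0,1]$, and $\theta_i^k=0$ whenever $\xi_i^{k-1}\xi_i^k\le0$. The fractions $\theta_i^k$ are otherwise arbitrary. The resets are \emph{full} if all $\theta_i^k\in\{0,1\}$.
\end{definition}
The time indices follow the reset law \cite[Eq.~(6)]{source}, under which the integral has the sign of the error. (The estimator equation (8b) there is printed with the summand delayed by one step.) By induction, $\sgn\nu_i^k=\sgn\xi_i^k$ and $w_i^k\xi_i^k\ge0$, so every reset estimator is aligned. With
$$z=z_1+z_2,\qquad W=I-zL,\qquad p^k=z_2w^k,$$
the recursion becomes
\begin{equation}\label{pert}
y^{k+1}=Wy^k-p^k+d^{k+1}.
\end{equation}
If the radius is $R$, then $p_i^k$ depends on $y^k$ only through the entries in $B_i$.

Two members of the class serve as benchmarks. The \emph{proportional estimator} has $w^k\equiv0$, and its estimate is denoted by $\bar y^k$. The \emph{centralized estimator} takes $w^k=0$ if some agent with $\xi_i^{k-1}\ne0$ has $\xi_i^{k-1}\xi_i^k\le0$, and $w^k=\nu^{k-1}$ otherwise. It has full resets and radius equal to the diameter.

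\subsection{Analysis of Supply and Demand Balance}\label{sB}
An aligned estimator cannot incur an imbalance and repay it later.
\begin{lemma}\label{lbal}
An exact aligned estimator satisfies $\one^Tu^k=0$ for every $k$ and every input. In particular, an exact reset estimator has $\one^Tp^k=0$.
\end{lemma}
\begin{proof}
Fix the inputs up to step $k$. Choose $\Delta P^{k+1}$ so that $y^{k+1}=0$, and keep the input constant afterwards. By alignment the estimate stays at $0$, so exactness gives $\one^T\Delta P^{k+1}=0$. Since $y^{k+1}=\Delta P^{k+1}-\sum_{j\le k}u^j$, we obtain $\sum_{j\le k}\one^Tu^j=0$. This holds for every $k$.
\end{proof}

Call an input \emph{generic} if $\sum_{i\in S}(L\bar y^k)_i\ne0$ for all $k$ and all nonempty $S\subsetneq\mathcal V$. Each such sum is a nonzero linear function of $(\Delta P^0,\ldots,\Delta P^k)$. Thus a random input whose finite segments have densities is generic almost surely.

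\begin{theorem}\label{tfull}
Let an exact reset estimator have full resets and a radius smaller than the diameter of $\mathcal G$. Then $w^k=0$ and $y^k=\bar y^k$ for all $k$ and every generic input.
\end{theorem}
\begin{proof}
Suppose $w^0=\cdots=w^{k-1}=0$, so that $\nu^{k-1}=L\bar y^{k-1}$. By Lemma~\ref{lbal}, the integrals kept at step $k$ sum to zero. By genericity, for each value of $y^k$ either all agents reset or none does.

Take agents $i,j$ more than $R$ hops apart, and change $y_j^k$ so that $\xi_j^k=0$. Agent $j$ must now reset, and therefore so does $i$. Agent $i$ cannot see the change, so it also resets for the original $y^k$. Hence all agents do, and $w^k=0$.
\end{proof}

The centralized estimator shows that the condition on the radius is sharp. Partial resets escape Theorem~\ref{tfull} already at radius two (Case 2). The next lemma shows that what they keep has little effect on vectors that vary slowly over the graph.

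\begin{lemma}\label{lcut}
For an exact reset estimator of radius $R$ and $k\ge1$, put $c_i=\min\{z_2|\nu_i^{k-1}|,\omega_i(u^{k-1})\}$. Then $|p_i^k|\le c_i$, and $|x^Tp^k|\le\sum_i\omega_i(x)c_i$ for all $x\in\mathbb R^n$. Consequently,
\begin{align}
\|p^k\|^2&\le\beta\|u^{k-1}\|_L^2,\label{c1}\\
|x^Tp^k|&\le\beta\|x\|_L\|u^{k-1}\|_L,\label{c2}\\
|x^Tp^k|&\le z_2\sqrt\beta\,\|x\|_L\|\nu^{k-1}\|.\label{c3}
\end{align}
\end{lemma}
\begin{proof}
Fix the inputs before step $k$ and write $p^k=p(y)$, where $y=y^k$ is free. The numbers $c_i$ do not depend on $y$.

\emph{One agent.} Suppose $\nu_j^{k-1}\ge0$ for all $j\in B_i$. Apply Property~\ref{pg} with $S=\mathcal V\setminus B_i$ to obtain $y'$ from $y$. At $y'$ the agents in $S$ have zero error and must reset, while $p_j(y')\ge0$ on $B_i$. Since $\one^Tp(y')=0$, we get $p_i(y')=0$. As $y'=y$ on $B_i$, also $p_i(y)=0$. The same holds with the signs reversed.

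So if $p_i(y)\ne0$, some $j\in B_i$ has $u_i^{k-1}u_j^{k-1}<0$, and
$$|p_i(y)|\le z_2|\nu_i^{k-1}|\le|u_i^{k-1}|\le\omega_i(u^{k-1}).$$
Thus $|p_i(y)|\le c_i$ for every $y$.

\emph{One cut.} For $A\subsetneq\mathcal V$ let $\partial A=\{i\in A:B_i\not\subseteq A\}$. Obtain $y'$ from Property~\ref{pg} with $S=A\setminus\partial A$. No agent outside $A$ sees this change, and the total of $p$ remains zero. Hence the total over $A$ is unchanged. All agents in $S$ reset at $y'$, so
\begin{equation}\label{cut}
\Big|\sum_{i\in A}p_i(y)\Big|=\Big|\sum_{i\in\partial A}p_i(y')\Big|\le\sum_{i\in\partial A}c_i .
\end{equation}

\emph{Level sets.} Put $A_t=\{i:x_i>t\}$. Since $\one^Tp=0$,
$$x^Tp=\int_{\min x}^{\max x}\sum_{i\in A_t}p_i\,dt .$$
Agent $i$ belongs to $\partial A_t$ exactly when $\min_{j\in B_i}x_j\le t<x_i$. This interval has length at most $\omega_i(x)$, so \eqref{cut} gives $|x^Tp|\le\sum_i\omega_i(x)c_i$. Cauchy--Schwarz and Property~\ref{pg} yield \eqref{c1}--\eqref{c3}.
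\end{proof}

\subsection{Analysis of The Convergence Rate}\label{sC}
\begin{assumption}\label{again}
$0<z_2<z_1$ and $\mu:=1-z\eta_n/2>0$.
\end{assumption}
The ordering of the gains also appears in \cite{source}. The condition $\mu>0$ is equivalent to convergence of the proportional estimator. Define
$$V_k=\|y^k\|_L^2+z_2\big(\|\nu^k\|^2-\|\xi^k\|^2\big)\ge\|y^k\|_L^2 .$$

\begin{lemma}\label{len}
Under Assumption~\ref{again}, every reset estimator satisfies
\begin{multline}\label{energy}
V_k-V_{k+1}\ge\tfrac{z_1-z_2}{2}\|\xi^k+\xi^{k+1}\|^2\\
+\mu\|y^k-y^{k+1}\|_L^2-2(d^{k+1})^T\xi^{k+1}.
\end{multline}
It is exact if and only if $\one^Tw^k=0$ for all $k$ and all inputs.
\end{lemma}
\begin{proof}
Consider one agent, omit the indices, and mark step $k+1$ by a plus sign. Put $s=\nu^2-\xi^2=w^2+2w\xi$. We claim
$$s_+-s\le2w\xi_++(\xi+\xi_+)^2 .$$
If $\xi\xi_+>0$, then $s_+\le\nu^2+2\nu\xi_+$, so $s_+-s\le2w\xi_++\xi^2+2\xi\xi_+$. Otherwise $s_+=0$, and the claim reads $(w+\xi+\xi_+)^2\ge0$. Since $u=z\xi+z_2w$, the claim implies
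\begin{equation}\label{scalar}
2u\xi_++\tfrac z2(\xi-\xi_+)^2\ge z_2(s_+-s)+\tfrac{z_1-z_2}{2}(\xi+\xi_+)^2 .
\end{equation}
For the vector $v=y^k-y^{k+1}=u^k-d^{k+1}$, we have
\begin{gather*}
\|y^k\|_L^2-\|y^{k+1}\|_L^2=2v^T\xi^{k+1}+\|v\|_L^2,\\
\tfrac z2\|\xi^k-\xi^{k+1}\|^2=\tfrac z2\|Lv\|^2\le(1-\mu)\|v\|_L^2 .
\end{gather*}
Summing \eqref{scalar} over the agents now gives \eqref{energy}.

For an eventually constant input, \eqref{energy} forces $\xi^k\pm\xi^{k+1}\to0$, so $Ly^k\to0$. If $\one^Tw^k\equiv0$, then also $\one^Ty^k=\one^T\Delta P^k$, which gives exactness. The converse is Lemma~\ref{lbal}.
\end{proof}

\begin{theorem}\label{tshadow}
Under Assumption~\ref{again}, every exact reset estimator of radius $R$ has the following properties.
\begin{enumerate}
\item For every input and every $k$,
\begin{equation}\label{shadow}
\|y^k-\bar y^k\|\le\frac{3\beta}{\mu\sqrt{2z}}\sum_{j=0}^k\|d^j\|_L .
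\end{equation}
\item Its halving time satisfies
\begin{equation}\label{half}
T\ge\frac{1}{2\eta_2\,(z+\sqrt{\beta z_2})}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $D$ be the sum in \eqref{shadow}, and put $E_m=V_m+\mu\sum_{j<m}\|y^j-y^{j+1}\|_L^2$. By \eqref{energy},
$$E_{m+1}\le E_m+2\|d^{m+1}\|_L\sqrt{E_{m+1}},$$
so $\sqrt{E_{m+1}}\le\sqrt{E_m}+2\|d^{m+1}\|_L$. As $E_0=\|d^0\|_L^2$, we get $\sqrt{E_k}\le2D$. Using $u^j=y^j-y^{j+1}+d^{j+1}$,
\begin{equation}\label{usum}
\Big(\sum_{j<k}\|u^j\|_L^2\Big)^{1/2}\le\frac{2D}{\sqrt\mu}+D\le\frac{3D}{\sqrt\mu}.
\end{equation}
For a unit vector $x$, expansion in eigenvectors gives
\begin{equation}\label{wsum}
\sum_{m\ge0}\|W^mx\|_L^2\le\max_{j\ge2}\frac{\eta_j}{1-(1-z\eta_j)^2}=\frac1{2z\mu}.
\end{equation}
By \eqref{pert}, $y^k-\bar y^k=-\sum_{j=1}^{k-1}W^{k-1-j}p^j$. Hence \eqref{c2} yields
$$|x^T(y^k-\bar y^k)|\le\beta\sum_{j=1}^{k-1}\|W^{k-1-j}x\|_L\|u^{j-1}\|_L .$$
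Cauchy--Schwarz with \eqref{usum} and \eqref{wsum} proves \eqref{shadow}.

2) Under the slowest disturbance, $V_k\le V_0=\eta_2$. Since $z_2\eta_n<1$, we have $z_2\|\xi^k\|^2\le\|y^k\|_L^2$, and so $z_2\|\nu^k\|^2\le\eta_2$. Then \eqref{c3} gives $|\varphi^Tp^k|\le\eta_2\sqrt{\beta z_2}$. By \eqref{pert} and $|1-z\eta_2|<1$,
\begin{align*}
\varphi^Ty^k&\ge(1-z\eta_2)^k-k\eta_2\sqrt{\beta z_2}\\
&\ge1-k\eta_2(z+\sqrt{\beta z_2}),
\end{align*}
which proves \eqref{half}.
\end{proof}

\begin{corollary}\label{chalf}
Consider graphs of bounded degree with $\eta_2\to0$. Fix $R$ and gains that satisfy Assumption~\ref{again} with $\mu$ bounded away from zero. Uniformly over all exact reset estimators of radius $R$,
$$T=(1+o(1))\frac{\ln2}{z\eta_2}.$$
\end{corollary}
\begin{proof}
Here $\beta$ is bounded. By \eqref{shadow}, $\|y^k-(1-z\eta_2)^k\varphi\|=O(\sqrt{\eta_2})$ uniformly in $k$.
\end{proof}

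The bound \eqref{shadow} is additive, so it does not exclude a faster decay once the error is small. To address this, define for a constant input $\Delta P$ the convergence factor
$$r(\Delta P)=\limsup_{k\to\infty}\big\|y^k-\tfrac1n\one\one^T\Delta P\big\|^{1/k}.$$

\begin{theorem}\label{trate}
Let Assumption~\ref{again} hold, and suppose
$$\varepsilon:=4\beta\sqrt{\frac{\eta_2}{\mu z_2}}\le\frac\mu2 .$$
Then every exact reset estimator of radius $R$ satisfies:
\begin{enumerate}
\item $r(\Delta P)\le1-(1-\varepsilon)z\eta_2$ for every $\Delta P$;
\item $r(\varphi)\ge1-(1+\varepsilon)z\eta_2$, provided that $L$ has no eigenvalue in the open interval $(\eta_2,(1+2\varepsilon)\eta_2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each part, let $\varrho$ denote the claimed bound. We have $z<1$, $z_2<z/2$, $\beta\ge2$, $\varepsilon<1/2$ and $\eta_2\beta^2=\varepsilon^2\mu z_2/16$. It follows that $z\eta_2\le\mu/512$, $1-\varrho^2\le3z\eta_2$, $\varrho^2>0.99$, and
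\begin{equation}\label{const}
\frac{24\eta_2\beta^2}{\varepsilon^2z}\le\frac{3\mu}4,\quad
\frac{6z\eta_2\beta}{z_2}\le\frac{3\mu}{64},\quad
\frac{\eta_2\beta^2}{\varepsilon z}\le\frac{\mu}{64}.
\end{equation}
With sums over $0\le k\le N$, put
$$Y^2=\sum\varrho^{-2k}\|y^k\|_L^2,\qquad U^2=\sum\varrho^{-2k-2}\|u^k\|_L^2 .$$

\emph{A weighted energy bound.} Since $z_2\eta_n<1$,
\begin{align*}
V_k&=\|y^k\|_L^2+\|p^k\|^2/z_2+2(p^k)^T\xi^k\\
&\le2\|y^k\|_L^2+2\|p^k\|^2/z_2 .
\end{align*}
For a constant input, \eqref{energy} gives $\mu\|u^k\|_L^2\le V_k-V_{k+1}$. Multiply by $\varrho^{-2k}$, sum by parts, and use \eqref{c1} to obtain
\begin{equation}\label{wen}
\begin{aligned}
\mu\varrho^2U^2&\le V_0+(1-\varrho^2)\textstyle\sum\varrho^{-2k}V_k\\
&\le V_0+6z\eta_2Y^2+\tfrac3{64}\mu U^2 .
\end{aligned}
\end{equation}

\emph{The modes.} Let $\hat y_j^k,\hat p_j^k$ be the coordinates in an orthonormal eigenbasis of $L$ whose second vector is $\varphi$. With $q_j=1-z\eta_j$, we have $\hat y_j^{k+1}=q_j\hat y_j^k-\hat p_j^k$. Taking $x$ with $Lx=p^k$ in \eqref{c2} gives
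\begin{equation}\label{dual}
\sum_k\varrho^{-2k}\sum_{j\ge2}(\hat p_j^k)^2/\eta_j\le\beta^2U^2 .
\end{equation}
In both parts,
\begin{equation}\label{gap}
\big|\varrho-|q_j|\big|\ge\varepsilon z\eta_j/2\qquad(j\ge2).
\end{equation}
Indeed, if $q_j<0$, then $|q_j|\le1-2\mu$ and $\varrho-|q_j|\ge\mu\ge\varepsilon$, while $z\eta_j<2$. If $q_j\ge0$, then in part 1) $\varrho-q_j\ge\varepsilon z\eta_j$. In part 2), either $\eta_j=\eta_2$ and $q_j-\varrho=\varepsilon z\eta_2$, or $\eta_j\ge(1+2\varepsilon)\eta_2$ and $\varrho-q_j\ge\varepsilon z\eta_j/(1+2\varepsilon)$.

1) Here $|q_j|<\varrho$ for all $j\ge2$, and
\begin{equation}\label{fwd}
\hat y_j^k=q_j^k\hat y_j^0-\sum_{m<k}q_j^{k-1-m}\hat p_j^m .
\end{equation}
By Young's inequality, the convolution has norm at most $1/(\varrho-|q_j|)$ in $\ell^2$ with weights $\varrho^{-2k}$. By \eqref{dual} and \eqref{gap},
$$Y\le Y_0+\frac{2\beta}{\varepsilon z}U,$$
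where $Y_0<\infty$ comes from the initial state and is independent of $N$. Insert this into \eqref{wen}. By \eqref{const}, the right side becomes a quadratic in $U$ with leading coefficient at most $\frac{51}{64}\mu<\mu\varrho^2$. So $U$ and $Y$ stay bounded as $N\to\infty$, and $\|y^k\|_L=O(\varrho^k)$. The mean of $y^k$ is correct by Lemma~\ref{lbal}.

2) Suppose $r(\varphi)<\varrho$. As $u^k=y^k-y^{k+1}$, both $Y$ and $U$ are finite for $N=\infty$. The modes with $\eta_j>\eta_2$ start at zero and are bounded through \eqref{fwd} as before. For $\eta_j=\eta_2$ we have $q_j>\varrho$, so $q_j^{-k}\hat y_j^k\to0$ and
\begin{equation}\label{bwd}
\hat y_j^k=\sum_{m\ge0}q_j^{-m-1}\hat p_j^{k+m}.
\end{equation}
This convolution has weighted norm at most $1/(q_j-\varrho)$. Therefore $Y\le2\beta U/(\varepsilon z)$. Moreover, \eqref{bwd} for $j=2$, $k=0$, together with Cauchy--Schwarz and \eqref{dual}, gives
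$$1\le\frac{\eta_2\beta^2U^2}{q_2^2-\varrho^2}\le\frac{\beta^2U^2}{\varepsilon z}.$$
So $U>0$, and $V_0=\eta_2\le\mu U^2/64$ by \eqref{const}. Now \eqref{wen} yields $\varrho^2\le52/64$, a contradiction.
\end{proof}

\subsection{Analysis of General One-Hop Controllers}\label{sD}
One might try to leave Definition~\ref{dreset} through other reset values, agent-dependent gains or an exchange of integrator states. With one exchange per step, no such change helps on the following graphs as long as the control remains aligned.

\begin{theorem}\label{trigid}
Suppose $\mathcal G$ has no cycle of length three or four and is not a path, a cycle or a star. Every exact aligned estimator of radius one has the form
$$u^k=\gamma_k\xi^k,$$
where the scalar $\gamma_k>0$ is common to all agents and depends only on $k$ and the inputs before step $k$.
\end{theorem}
\begin{proof}
Fix those inputs and write $u^k=F(y)$. Then $F_i$ depends only on $y_i$ and its neighbors' values, $\sgn F_i(y)=\sgn(Ly)_i$, and $\sum_iF_i\equiv0$ by Lemma~\ref{lbal}.

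\emph{Splitting over links.} If $a,b$ are distinct neighbors of $i$, only $F_i$ can depend on both $y_a$ and $y_b$. Its mixed difference in these variables is therefore zero. Since $F_i$ vanishes at consensus,
$$F_i(y)=\sum_{a\sim i}J_{ia}(y_i,y_a),\qquad J_{ia}(s,s)=0 .$$
For an edge $\{i,a\}$, only $F_i$ and $F_a$ can depend on both $y_i$ and $y_a$. The same argument gives
\begin{equation}\label{link}
J_{ia}(s,t)+J_{ai}(t,s)=g_{ia}(s)-g_{ia}(t),
\end{equation}
with $g_{ia}(0)=0$ and $g_{ai}=-g_{ia}$. Summing over the edges yields $\sum_i\sum_{a\sim i}g_{ia}(y_i)=0$ for all $y$. Hence
\begin{equation}\label{circ}
\sum_{a\sim i}g_{ia}\equiv0\quad\text{for every }i .
\end{equation}
For distinct neighbors $i,b$ of $a$, alignment at $a$ gives
\begin{equation}\label{refl}
J_{ai}(t,s)+J_{ab}(t,2t-s)=0 .
\end{equation}
Raising $s$ in the first term alone makes the sum negative. So $J_{ai}(t,\cdot)$ is decreasing whenever $a$ is not a leaf.

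\emph{Branch vertices.} Let $i$ be a branch vertex, that is, one of degree at least three. Such a vertex exists. Fix $s$ and put $f_a(t)=J_{ia}(s,s-t)$. Then $\sum_af_a(t_a)=0$ whenever $\sum_at_a=0$. Two nonzero arguments give $f_a(t)=-f_b(-t)$ for $a\ne b$. As there are at least three neighbors, all $f_a$ equal one odd function. Three nonzero arguments show that it is additive. It is positive on $(0,\infty)$, hence increasing, hence linear. Thus $J_{ia}(s,t)=\kappa_i(s)(s-t)$ with $\kappa_i(s)>0$.

As $\mathcal G$ is not a star, $i$ has a neighbor $a$ that is not a leaf. For $s'>s$, the difference $J_{ai}(t,s')-J_{ai}(t,s)$ is negative for all $t\in\mathbb R$. By \eqref{link} it is affine in $t$ with slope $\kappa_i(s')-\kappa_i(s)$. So $\kappa_i$ is constant.

\emph{Chains.} Every edge lies on a chain $i_0,\ldots,i_m$ that starts at a branch vertex, passes through vertices of degree two, and ends at a leaf or a branch vertex, possibly $i_0$. By \eqref{circ}, the functions $g_{i_li_{l+1}}$ along the chain equal one function $g$, and $g=0$ if $i_m$ is a leaf.

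Otherwise, sum \eqref{link} along the chain with the value $s(1-l/m)$ at position $l$. The interior terms cancel by \eqref{refl}, leaving
$$g(s)=(\kappa_{i_0}-\kappa_{i_m})s/m .$$
At a branch vertex with the largest $\kappa_i$, \eqref{circ} forces the same value at every branch vertex joined to it by a chain. By connectivity, all $\kappa_i$ equal one number $\gamma$, and all $g_{ia}$ vanish. Finally, \eqref{link} and \eqref{refl} carry the formula $J(s,t)=\gamma(s-t)$ along each chain. Hence $F(y)=\gamma Ly$.
\end{proof}

\section{Some Analytical Cases}\label{IV}
Assumption~\ref{again} is in force in this section.

\subsection{Case 1. A Line of BESSs}
\begin{corollary}\label{cline}
On a path with $n$ agents, every exact reset estimator of radius $R$ satisfies
$$T\ge\frac{n^2}{45R}.$$
If the gains are fixed with $z<1/2$ and $R=o(\sqrt n)$, then
$$\sup_{\Delta P}r(\Delta P)=1-\Big(1+O\big(R^2/n\big)\Big)\frac{\pi^2z}{n^2}.$$
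\end{corollary}
\begin{proof}
Here $\eta_j=4\sin^2\frac{(j-1)\pi}{2n}$ and $\beta\le3R^2$. Insert $\eta_2\le\pi^2/n^2$, $z<1$ and $z_2<1/2$ into \eqref{half}, and use $2\pi^2(1+\sqrt{3/2})<45$. For the second claim, $\mu>1-2z$, $\varepsilon=O(R^2/n)$ and $\eta_3/\eta_2\to4$, so Theorem~\ref{trate} applies for large $n$.
\end{proof}
With $R$ exchanges per step, halving the error therefore costs at least $n^2/45$ exchanges, for every $R$. The proportional estimator attains this order with $R=1$. By Proposition~\ref{pfast} below, the centralized estimator attains it with $R=n-1$. In particular, matching the centralized halving time $O(n)$ requires a radius of order $n$.

\subsection{Case 2. Estimators That Are Not Proportional}
Fix a link $\{i,j\}$. If $\nu_i^{k-1}\nu_j^{k-1}<0$ and neither agent is forced to reset, let both keep the amount $\min\{|\nu_i^{k-1}|,|\nu_j^{k-1}|\}$ with their own signs. Clear all other stored integrals. This reset estimator has radius two and $\one^Tw^k=0$, so it is exact by Lemma~\ref{len}. Thus Theorem~\ref{tfull} needs full resets, and Theorem~\ref{trigid} needs radius one.

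The graph hypotheses of Theorem~\ref{trigid} also matter. On a path or a cycle, $u_i=\sum_{j\sim i}(y_i-y_j)^3$ is aligned and sums to zero. On a star with center $1$, so does $u=(1+y_1^2)\xi$. Using such a law at $k=0$ and proportional control afterwards gives an exact estimator. On a complete graph, the centralized estimator itself has radius one.

\subsection{Case 3. Reset Integrators on The Links}
Let agent $i$ keep one integrator for each neighbor $j$. With $\zeta_{ij}^k=y_i^k-y_j^k$ and $\nu_{ij}^0=\zeta_{ij}^0$, set
\begin{equation}\label{edge}
\begin{aligned}
\nu_{ij}^k&=\begin{cases}\nu_{ij}^{k-1}+\zeta_{ij}^k,&\zeta_{ij}^{k-1}\zeta_{ij}^k>0,\\ \zeta_{ij}^k,&\text{otherwise},\end{cases}\\
u_i^k&=\sum_{j\sim i}\big(z_1\zeta_{ij}^k+z_2\nu_{ij}^k\big).
\end{aligned}
\end{equation}
Only the estimates are transmitted. Signs are now aligned on each link, but not necessarily at each agent.

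\begin{proposition}\label{pedge}
The estimator \eqref{edge} has radius one and is exact.
\end{proposition}
\begin{proof}
The radius is clear. Since $\nu_{ji}^k=-\nu_{ij}^k$, we have $\one^Tu^k=0$. Once the input is constant, with sums over the edges,
\begin{gather*}
\|y^k\|^2-\|y^{k+1}\|^2=2\sum(z_1\zeta^k+z_2\nu^k)\zeta^{k+1}+\|u^k\|^2,\\
\sum(\zeta^k-\zeta^{k+1})^2=\|u^k\|_L^2\le\eta_n\|u^k\|^2 .
\end{gather*}
Apply \eqref{scalar} to each link. The nonnegative quantity $\|y^k\|^2+z_2\sum\big((\nu^k)^2-(\zeta^k)^2\big)$ then falls at each step by at least
$$\tfrac{z_1-z_2}2\sum(\zeta^k+\zeta^{k+1})^2+\mu\|u^k\|^2 .$$
Hence $\zeta^k\pm\zeta^{k+1}\to0$. The estimates reach consensus, and their sum is correct.
\end{proof}

\begin{proposition}\label{pfast}
Let $z\eta_2\le1/16$ and $m=\lceil(z_2\eta_2)^{-1/2}\rceil$. Under the slowest disturbance, the centralized estimator and \eqref{edge} produce the same estimates, and
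$$\|y^k\|\le2^{-\lfloor k/(2m)\rfloor}.$$
\end{proposition}
\begin{proof}
By induction, both give $y^k=a_k\varphi$ with the same $a_k$, because all nonzero errors cross zero together. We have $a_0=1$ and, up to the first crossing,
$$a_{k+1}=a_k-z_1\eta_2a_k-z_2\eta_2\sum_{j\le k}a_j .$$
The sequence decreases while it is positive. If $a_0,\ldots,a_{2m}$ were all positive, each step from $m$ to $2m$ would remove at least $z_2\eta_2ma_m$. This would give $a_{2m}\le0$. So the first $K$ with $a_K\le0$ has $K\le2m$, and
$$|a_K|\le z_1\eta_2+2mz_2\eta_2\le\tfrac3{32}+\tfrac2{\sqrt{32}}<\tfrac12 .$$
At step $K$ all integrators are cleared, and the process repeats with the factor $a_K$.
\end{proof}

For fixed gains, the halving time of both estimators is thus $O(\eta_2^{-1/2})$. In the setting of Corollary~\ref{chalf}, every exact reset estimator of fixed radius needs order $\eta_2^{-1}$.

\section{Conclusions}\label{V}
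For exact estimators whose integrators sit at the agents and are cleared at zero crossings, coordination is essential to the speed-up. Full resets need information from the whole network to have any effect on generic loads. Under the stated gain conditions, partial resets of fixed radius do not improve the halving time to leading order on bounded-degree graphs with $\eta_2\to0$. Link integrators remove the need for coordination and keep the centralized response to the slowest disturbance.

Some questions remain. On a line, we have not determined the best speed-up from partial resets for radii between order $\sqrt n$ and order $n$. For the link estimator, acceleration is proved only on the slowest disturbance. Finally, the results concern the estimator in the isolated mode, and its interconnection with the marginal cost controller is not analyzed here.

\end{document}
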